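\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\avg}{\tfrac{1}{N}\sum_i}

\title{Every Pattern in a Loss Surface, by Tossing Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{czarnecki} deduced from the universal approximation theorem that every low-dimensional pattern appears in the loss surface of a sufficiently deep and wide neural network. We give a direct proof that cites no approximation theorem. The pattern is stored in the first-layer biases, each later layer averages neighbouring units, and Chebyshev's inequality shows that the loss reproduces the pattern. The argument (i) gives explicit weights; (ii) covers every continuous non-constant activation, including the identity; and (iii) also yields transfer to test sets and patterns through approximate global minima.
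\end{abstract}

\section{Introduction}

Loss surfaces of neural networks are often studied through low-dimensional sections \citep{li}. \citet{skorokhodov} found by optimisation that such a section can display a prescribed picture, and \citet{czarnecki} explained why. They set the first-layer weights to zero, treat the first-layer biases as inputs, and apply the universal approximation theorem of \citet{hornik} to the rest of the network. A lemma then carries the approximation through the loss. This is the only earlier proof we know. Its difficulty lies in Hornik's theorem, which rests on Hahn--Banach, Riesz representation and Fourier analysis. One can substitute a more elementary proof of universal approximation \citep{leshno,monico,sung}, but one must still build arbitrary functions out of a given nonlinearity.

That task can be skipped. A section may move \emph{weights}, and weights in consecutive layers multiply one another without any help from the activation. We write down a linear network whose weights are the probabilities of coin tosses, so that its output is an expectation, and apply the law of large numbers. The activation only has to let signals through.

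The ingredients are old. Switching off the input, and viewing the loss as a function of a constant prediction, are due to \citet{czarnecki}. The coin-tossing estimate is that of \citet{bernstein}, and our averaging step is de Casteljau's algorithm \citep[see][]{boehm}. \citet{gunturk} use a related recursion to compute Bernstein polynomials of a network's input. Entering a variable repeatedly into the coefficients of a linear system is familiar from algebraic branching programs \citep{nisan} and data re-uploading \citep{perez}. What we add is the observation that de Casteljau's algorithm is itself an affine section of parameter space.

\section{Losses from repeated averaging}

A network is a multilayer perceptron $f_\theta:\R^d\to\R^l$ with an affine output layer and a continuous, non-constant activation $\rho$. The vector $\theta$ lists all weights and biases. Given a dataset $(x_i,y_i)_{i=1}^N$ and a loss $\ell$ (which includes any final softmax), put
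\[
L(\theta)=\avg \ell(f_\theta(x_i),y_i),\qquad \sigma(p)=\avg \ell(p,y_i).
\]
Thus $\sigma(p)$ is the loss of always predicting $p\in\R^l$. Let $Q=[0,1]^z$. A \emph{pattern} is a continuous function $\T:Q\to[0,1]$, and a \emph{section} is an injective affine map $\theta(h)=\theta_0+\sum_j h_j\theta_j$, $h\in Q$. We want a section on which $L$ is close to $\T$ plus a constant.

A short lemma lets us work with \emph{linear} hidden units, whose activation is the identity. Its one-unit case is a standard device \citep[see][]{kidger}.

\begin{lemma}\label{lem}
Take a section of a network in which some hidden units are linear. Each linear unit can be replaced by finitely many $\rho$-units in the same layer, so that we again have a section and the outputs on $x_1,\dots,x_N$ change arbitrarily little, uniformly in $h$. If $\rho$ has a non-zero derivative at some point, one $\rho$-unit per linear unit is enough.
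\end{lemma}

\begin{proof}
Replace one unit at a time. Its value $u$ stays in some interval $[-R,R]$, and the outputs are continuous in $(h,u)$. So it suffices to approximate $u$, uniformly on $[-R,R]$, by an expression
\[
c_0+c\sum_{r=1}^m\rho(s_r+\delta u),\qquad c,\delta\neq0.
\]
The constants are then absorbed into the adjacent weights and biases. This is an injective affine change of parameters, so it sends sections to sections.

For ReLU, $u=\rho(R+u)-R$ exactly. In general, if $F'(0)\ne0$ then $(F(\delta u)-F(0))/(\delta F'(0))\to u$ uniformly as $\delta\to0$. If $\rho'(s)\neq0$ for some $s$, take $F(t)=\rho(s+t)$. Otherwise choose $\alpha<\beta$ with $\rho(\alpha)\neq\rho(\beta)$ and take $F(t)=\int_\alpha^\beta\rho(s+t)\,ds$, for which $F'(0)=\rho(\beta)-\rho(\alpha)$. Then fix a small $\delta$ and replace $F(\delta u)$ by a Riemann sum with equal steps.
\end{proof}

Here is the main theorem of \citet{czarnecki}. The condition on $\mathrm{Im}(\sigma)$ and the error measure \eqref{eq:goal} are theirs. They take $\T$ smooth and $\sigma$ locally Lipschitz, where we need only continuity.

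\begin{theorem}\label{thm:main}
Let $\sigma$ be continuous, let $\T$ be a pattern with $\mathrm{Im}(\T)+a\subseteq\mathrm{Im}(\sigma)$ for some $a\in\R$, and let $\epsilon>0$. Every sufficiently deep and wide\footnote{That is, there is $D_0$ such that for each $D\ge D_0$ there is $k$ for which the claim holds in every network with $D$ hidden layers of at least $k$ units each.} network has a section with
\begin{equation}\label{eq:goal}
\int_Q |L(\theta(h))-\T(h)-a|^2\,dh<\epsilon .
\end{equation}
If $\T+a=\sigma\circ q$ for a continuous $q:Q\to\R^l$, we can also have $|L(\theta(h))-\T(h)-a|<\epsilon$ for all $h\in Q$.
\end{theorem}

\begin{proof}
Cut $Q$ into finitely many boxes, or \emph{pixels}, on each of which $\T$ varies by at most $\sqrt\epsilon/2$. On each pixel let $q$ be a constant $p$ such that $\sigma(p)-a$ is a value of $\T$ on that pixel. Then $|\sigma\circ q-\T-a|\le\sqrt\epsilon/2$ on $Q$. (For the second claim, use the given $q$ instead.)

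Fix $n\ge1$ and build a linear network in which every hidden layer holds one vector $u(v)\in\R^l$ for each $v\in\{0,\dots,n\}^z$. The first layer has zero weights and biases $u(v)=q(v/n)$. For each $j=1,\dots,z$ there follow $n$ layers that compute
\begin{equation}\label{eq:step}
u(v)\ \leftarrow\ (1-h_j)\,u(v)+h_j\,u(v+e_j),
\end{equation}
where $e_j$ is the $j$th unit vector and indices are taken modulo $n+1$. Any further layers copy their input, and the output is $u(0)$. Every parameter is a constant, an $h_j$ or a $1-h_j$, and every $h_j$ occurs, so this is a section.

Step \eqref{eq:step} averages over a coin toss that advances $v_j$ with probability $h_j$. Hence, whatever the input, the output is
\begin{equation}\label{eq:out}
B_n(h)=\E\,q(X/n),\qquad X_j\sim\mathrm{Binomial}(n,h_j)\text{ independent},
\end{equation}
and the loss is $\sigma(B_n(h))$.

Let $M=\sup\|q\|$. Since $\E\|X/n-h\|^2=\sum_j h_j(1-h_j)/n\le z/(4n)$, Chebyshev's inequality gives, for every $r>0$,
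\begin{equation}\label{eq:cheb}
\|B_n(h)-q(h)\|\le\sup_{h'\in Q,\ \|h'-h\|<r}\|q(h')-q(h)\|+\frac{Mz}{2nr^2}.
\end{equation}
So $B_n\to q$ in the interior of every pixel. As $\|B_n\|\le M$, bounded convergence shows that the integral in \eqref{eq:goal} tends to $\int_Q|\sigma\circ q-\T-a|^2\le\epsilon/4$. If $q$ is continuous, \eqref{eq:cheb} gives $B_n\to q$ uniformly, and so $\sigma\circ B_n\to\sigma\circ q$ uniformly.

Fix a large $n$, pass to $\rho$-units by Lemma~\ref{lem}, and give any spare units zero weights. The first-layer weights are still zero, so the loss is still $\sigma$ of the output, and it changes arbitrarily little, uniformly in $h$.
\end{proof}

For any activation with a non-zero derivative somewhere, the proof uses $zn+1$ hidden layers of width $l(n+1)^z$, and the same width serves at all greater depths. It applies to convolutional networks as well: use channels as units and kernels supported at their centre, so that all feature maps are constant in space.

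The uniform claim holds for every pattern whenever $\sigma$ is convex and non-constant, as it is for squared error, Euclidean distance and cross entropy on logits. Indeed, if $\sigma(p_1)>\sigma(p_0)$, then $s\mapsto\sigma(p_0+s(p_1-p_0))$ is strictly increasing and unbounded on $[1,\infty)$, and its continuous inverse provides $q$ with $a=\sigma(p_1)$. For scalar squared error with mean label $\bar y$, one can simply take $q=\bar y+\sqrt{\T}$ and $a=\sigma(\bar y)$.\footnote{For general $\sigma$, the condition on $\mathrm{Im}(\sigma)$ alone does not give uniform error, so Lemma~1 of \citet{czarnecki} should not be read in the uniform norm. Take one data point, $\T(h)=h$, $a=0$, and $\sigma$ piecewise linear with values $0,\frac23,\frac13,1$ at $0,\frac13,\frac23,1$ and constant outside $[0,1]$. If the error were everywhere below $\frac16$, the output would move continuously from below $\frac13$ to above $\frac23$. It would equal $\frac13$ at some $h$ and $\frac23$ at some $h'>h$, forcing $h>\frac12>h'$.}

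The two consequences drawn by \citet{czarnecki} can be read off the construction.

\begin{obs}
The section of Theorem~\ref{thm:main} shows the same pattern on every dataset with the same distribution of labels.
\end{obs}
\begin{proof}
The output ignores the input, and $\sigma$ depends only on that distribution.
\end{proof}

\begin{obs}
Finding the section requires no training.
\end{obs}
\begin{proof}
The pattern and the data enter the linear network only through the biases $q(v/n)$, each of which solves one equation $\sigma(p)=t$. Everything else is written down in \eqref{eq:step} and Lemma~\ref{lem}.
\end{proof}

Theorem~\ref{thm:main} lets depth and width grow together. The next observation, which is used nowhere else, shows that for the usual activations either one is enough. It also recovers the axis-aligned sections of \citet{czarnecki}. Axis alignment does require a nonlinearity, because a convex loss of a linear network is convex along every parameter axis. For (ii) we therefore follow the classical argument of \citet{leshno}, as presented by \citet{pinkus}, and claim no simplification.

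\begin{obs}
(i) If $\rho$ has a non-zero derivative at some point, Theorem~\ref{thm:main} holds with width $k=l$. (ii) If $\rho$ is not a polynomial, it holds with $D_0=1$. If this $\rho$ is also injective on $[0,1]$, then for $D\ge2$ the directions $\theta_j$ can be coordinate vectors.
\end{obs}
\begin{proof}
It suffices to approximate each coordinate of the polynomial $B_n$ uniformly, with zero first-layer weights. Extra layers copy their input, by Lemma~\ref{lem}. Where needed, $z$ idle units with biases $h_1,\dots,h_z$ make the map $\theta(h)$ injective; in (i) they occupy $z$ extra initial layers.

(i) Let $V$ be the uniform closure of the functions of $h$ computed by chains of single linear units with parameters affine in $h$. It contains $0$. Appending a unit shows that it is closed under $u\mapsto\alpha u+\beta$ for affine functions $\alpha,\beta$ of $h$. It is therefore closed under multiplication by $e^{w\cdot h}=\lim_m(1+w\cdot h/m)^m$, and so under
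\[
u\mapsto e^{w\cdot h}\,(e^{-w\cdot h}u+c)=u+c\,e^{w\cdot h}.
\]
(\citet{kidger} nest monomials in a similar way.) Thus $V$ contains every polynomial in the functions $(e^{\delta h_j}-1)/\delta$ and, letting $\delta\to0$, every polynomial in $h$. Use one chain per output and apply Lemma~\ref{lem}.

(ii) Let $K\subset\R^z$ be a compact box, and let $W$ be the closed span in $C(K)$ of the functions $t\mapsto\rho(w\cdot t+b)$. For smooth, compactly supported $\varphi$, put $g=\rho*\varphi$. Riemann sums show that $g(w\cdot t+b)\in W$. Differentiating in $w$ and setting $w=0$ gives $t^\gamma g^{(|\gamma|)}(b)\in W$ for every multi-index $\gamma$. If $g^{(|\gamma|)}(b)$ vanished for all $\varphi$ and $b$, then every $g$ would be a polynomial of degree below $|\gamma|$, and so would their limit $\rho$. Hence $W$ contains all polynomials, and $W=C(K)$ by \eqref{eq:cheb}. Taking $K=Q$ approximates $B_n$ by one hidden layer with biases $w\cdot h+b$. For axis alignment, give $z$ first-layer units the biases $h_j$. They output $t_j=\rho(h_j)$, and $B_n(h)$ is a continuous function of $t\in K=\rho([0,1])^z$, which a fixed second layer can approximate.
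\end{proof}

\citet{czarnecki} also place an approximate global minimum inside the pattern. Our proof gives this too, since \eqref{eq:step} can average the outputs of networks as easily as constants. Let $L^*$ and $L^+$ be the infimum and supremum of the loss over networks of all sizes.

\begin{theorem}\label{thm:min}
Let $\ell$ be continuous in its first argument, and let $\T$ be a pattern, shifted so that $\min\T=\T(h^*)=0$. Suppose that $L^*$ is finite and $L^+\ge L^*+\max\T$. For each $\epsilon>0$, every sufficiently deep and wide network has a section that satisfies \eqref{eq:goal} with $a=L^*$ and has $L(\theta(h^*))<L^*+\epsilon$.
\end{theorem}

\begin{proof}
Choose $\eta>0$ with $2\eta<\min(\epsilon,\sqrt\epsilon)$. Take a network $f_0$ with loss at most $L^*+\eta$ and a network $f_1$ with loss at least $L^*+\max\T-\eta$. For $s\in[0,1]$ let $\tau(s)$ be the loss of $f_s=(1-s)f_0+sf_1$. Being continuous, $\tau$ comes within $\eta$ of every number in $[L^*,L^*+\max\T]$. Choose pixels on which $\T$ varies by at most $\eta$, with no cut passing through $h^*$. There is then a function $q:Q\to[0,1]$, constant on pixels, with $|\tau\circ q-\T-L^*|\le2\eta$.

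Run $f_0$ and $f_1$ side by side, padding the shallower one with linear copying units. Add a linear layer that computes $u(v)=f_{q(v/n)}(x)$, and continue with \eqref{eq:step} as before. Since $f_s$ is affine in $s$, the output is $f_{B_n(h)}(x)$, with $B_n$ as in \eqref{eq:out}, and the loss is $\tau(B_n(h))$. By \eqref{eq:cheb}, this converges boundedly to $\tau(q(h))$ at every point off the cuts, including $h^*$. Fix a large $n$ and apply Lemma~\ref{lem}.
\end{proof}

This proof needs neither an injective embedding of the data nor invertible per-sample losses. The condition on $L^+$ is necessary for the conclusion to hold for all $\epsilon$. It is automatic when $\sigma$ is unbounded above, as it is for the standard losses named earlier.

\section{Conclusions}

We proved the theorem of \citet{czarnecki} from one averaging step and one variance bound. The proof shows that
\begin{itemize}
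\item every pattern appears, for every dataset and every continuous non-constant activation;
\item the section can be written down without training, and depends on the data only through the labels;
\item the same averaging layers, placed on top of two networks, put an approximate global minimum at the lowest point of the pattern.
\end{itemize}
In particular, the patterns already occur in deep linear networks, which represent only affine maps. An intricate section of a loss surface is therefore, by itself, no evidence that the model can express intricate functions of its input.

\end{document}
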